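# A Short Proof of the Bicriteria Approximation for Metric Airports and Railways

Claude

*Autonomous unpublished manuscript*

## Abstract

The metric airport and railway problem asks for a cheapest way to divide a set of cities into trees, each with one airport and at most $k$ cities. The main theorem of Adamaszek, Antoniadis, Kumar and Mömke (STACS 2018) states that, if $0<p\le 1$ and $pk$ is an integer, then allowing $(1+p)k$ cities per tree yields a $\frac43(2+\frac1p)$-approximation.

We give a short, self-contained proof for all such $p$, with the factor $3+\frac1p$. This equals $4$ for $p=1$ and is smaller than the original factor for $p<1$. The algorithm computes one minimum spanning tree and one minimum-cost assignment. It joins groups of cities to airports only at the ends of paths, so it needs neither of the repair procedures used in earlier proofs.

## 1 Introduction

An instance of the metric *airport and railway problem* (AR) has a set $V$ of $n$ cities, a metric $\mathrm{len}$ on $V$, opening costs $a\colon V\to\mathbb R_{\ge0}$, and an integer capacity $k\ge1$. A solution is a set $A\subseteq V$ of airports and a set $R$ of edges, called railways, such that every component of $(V,R)$ has exactly one airport and at most $k$ cities. Its cost is $a(A)+\mathrm{len}(R)$, and $\mathrm{opt}$ denotes the minimum cost. In the problem $\mathrm{AR}_\alpha$, components may have up to $\alpha k$ cities, but the cost is still compared with $\mathrm{opt}$.

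**Related work.** AR was introduced by Adamaszek, Antoniadis and Mömke [2], who solved the case $k=\infty$ exactly. Adamaszek, Antoniadis, Kumar and Mömke [1] gave the bicriteria theorem for general metrics that we reprove here. They also obtained separate results for the Euclidean plane, which we do not treat.

The algorithm of [1] turns an uncapacitated optimum into paths and cuts these into blocks of $pk$ cities, leaving a short remainder at each airport. It assigns the blocks to airports by a flow computation and connects each block through its city nearest to the assigned airport. That city may have degree three and may also be needed as the airport of another block. A final repair step resolves such conflicts and loses a factor of $4/3$.

The closest later work is by Jowhari and Nematollahi [6]. They remove the conflicts by a sequence of exchanges, showing that each exchange preserves the capacities, does not raise the cost and creates no new conflict. This gives the factor $2+1/p$ when both $pk$ and $1/p$ are integers. For those values of $p$, their factor is better than ours.

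Without resource augmentation, Salavatipour and Tian [8] gave an $O(\log n)$-approximation, and Zhao and Xiao [9] a $3\cdot2^{33}$-approximation. Cutting a tour or tree into groups and connecting each group to a facility is a classical method [5, 7]. Carrasco Heine, Demleitner and Matuschke [4] combine it with an assignment step for location routing with capacitated facilities.

**Our results.** We prove Theorem 1 of [1] in the following slightly stronger form.

**Theorem 1.** *For every $0<p\le1$ such that $pk$ is an integer, metric $\mathrm{AR}_{1+p}$ has a polynomial-time approximation algorithm with factor*
$$3+\frac1p\;\le\;\frac43\Big(2+\frac1p\Big).$$
*In particular, metric $\mathrm{AR}_2$ has a $4$-approximation algorithm.*

The outline of the algorithm, and the use of an optimal solution to build a fractional assignment, come from [1]. We make two changes.

First, we connect each block to its airport at one of the two *ends* of the block. The block and its airport then form a path, and any city that is needed as an airport can be skipped at no cost. Conflicts therefore never arise. The price is half the length of the block, which the claimed factor can absorb.

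Second, we repeat the first city of each path a few times before cutting it. This handles the case where $1/p$ is not an integer. That case is excluded in [6], and the argument as written in [1] does not cover it, since it applies flow integrality to arcs of capacity $1/p$.[^1] Dummy cities placed at airports also appear, for another purpose, in the Euclidean algorithm of [1].

Section 2 contains the whole proof. Besides minimum spanning trees, it uses only the integrality of minimum-cost flows.

[^1]: Take six cities at mutual distance $1$, with $k=3$ and $p=2/3$. Let two cities have opening cost $2$ and the others a large cost $M$. Then $\mathrm{opt}=8$, and the uncapacitated optimum is a single tree, which gives three blocks. An integral flow sends at most $\lfloor 3/2\rfloor=1$ block to each airport, so it costs at least $M$.

## 2 The Metric Case

Put
$$q=pk,\qquad m=\lceil k/q\rceil,\qquad t=mq-k,$$
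so that $0\le t<q$. If $1/p$ is an integer, then $t=0$.

A *walk* is a sequence of cities, with repetitions allowed. Its length is the sum of the distances between consecutive entries. By the triangle inequality, deleting entries from a walk does not increase its length.

**Step 0: A spanning forest.** Add a vertex $z$, joined to each city $v$ by an edge of cost $a(v)$, and compute a minimum spanning tree, as in [2]. Deleting $z$ leaves a forest $F$ on $V$. Each tree of $F$ contains exactly one former neighbour of $z$, which we call its *root*. Let $A_0$ be the set of roots. Joining $z$ to the airports of an optimal solution gives a connected spanning subgraph of cost $\mathrm{opt}$, so
$$a(A_0)+\mathrm{len}(F)\le\mathrm{opt}.\tag{1}$$
If $k\ge n$, then $(A_0,F)$ is feasible and hence optimal. From now on we assume $k<n$.

**Step 1: Stubs and blocks.** For each tree of $F$, list its cities in depth-first preorder from the root, and put $t$ extra copies of the root at the front. Cut this list into consecutive walks: first a *stub* with between $1$ and $q$ entries, and then zero or more *blocks* with exactly $q$ entries each.

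The preorder list is a subsequence of a walk that traverses each tree edge twice, and the extra copies add no length. Writing $L_{\rm s}$ and $L_{\rm b}$ for the total lengths of all stubs and of all blocks, we get
$$L_{\rm s}+L_{\rm b}\le2\,\mathrm{len}(F).\tag{2}$$

**Step 2: Assigning the blocks.** For a block $B$ and a city $w$, let $W(B,w)$ be the walk that starts at $w$ and then runs through $B$, forwards or backwards, whichever is shorter. Put
$$c(B,w)=a(w)+\mathrm{len}(W(B,w)).$$
Compute a map $\varphi$ from blocks to cities that sends at most $m$ blocks to each city and, subject to this, minimizes $c(\varphi)=\sum_B c(B,\varphi(B))$.

This is a minimum-cost flow problem with integer supplies and capacities. We use the following standard fact [3, Chapters 9 and 10]. If numbers $x(B,w)\ge0$ satisfy
$$\sum_w x(B,w)=1\ \text{ for all }B,\qquad \sum_B x(B,w)\le m\ \text{ for all }w,\tag{3}$$
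then $\varphi$ exists, can be computed in polynomial time, and satisfies $c(\varphi)\le\sum_{B,w}c(B,w)\,x(B,w)$.

**Lemma 2.** *The map $\varphi$ exists, and $c(\varphi)\le\frac32L_{\rm b}+a(A_0)+\mathrm{opt}/p$.*

*Proof.* Every entry $v$ of a block $B$ is within distance $\frac12\mathrm{len}(B)$ of one of the two ends of $B$. Hence, for every city $w$,
$$c(B,w)\le\tfrac32\,\mathrm{len}(B)+\mathrm{len}(v,w)+a(w).\tag{4}$$

Fix an optimal solution and give each list entry a *target*. The original entry of a city targets that city's airport in the optimal solution. An extra copy of a root targets that root. Each city is then the target of at most $k+t=mq$ entries. Let $x(B,w)$ be the fraction of the $q$ entries of $B$ that target $w$. These numbers satisfy (3).

Charge an entry $v$ with target $w$ the amount $\mathrm{len}(v,w)+a(w)$. An original entry is charged at most the cost of its component in the optimal solution. Since each component has at most $k$ cities, the original entries are charged at most $k\cdot\mathrm{opt}$ in total. The extra copies are charged $t\cdot a(A_0)$ in total.

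Averaging (4) over the entries of each block, with $w$ the target of the entry, and summing over the blocks gives
$$c(\varphi)\le\sum_{B,w}c(B,w)\,x(B,w)\le\tfrac32L_{\rm b}+\frac{k\cdot\mathrm{opt}+t\cdot a(A_0)}{q}.$$
The lemma follows, as $k/q=1/p$ and $t<q$. ∎

**Step 3: The output.** Let $A$ consist of the roots and the cities $\varphi(B)$. Take all stubs and all walks $W(B,\varphi(B))$. Each of these walks starts in $A$. Keep its first entry, and delete all its later entries that belong to $A$. Let $R$ be the set of edges between consecutive entries of the resulting walks, and output $(A,R)$.

**Lemma 3.** *The pair $(A,R)$ is feasible for $\mathrm{AR}_{1+p}$ and costs at most $a(A_0)+L_{\rm s}+c(\varphi)$.*

*Proof.* In the resulting walks, a city of $A$ occurs only as a first entry, and every other city occurs exactly once. So each component of $(V,R)$ consists of one airport $w$ and the paths that start at $w$.

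The blocks assigned to $w$ contribute at most $mq$ cities. If $w$ is a root, its stub lies within the first $q$ entries of its list, and $t+1$ of those entries equal $w$. Thus the stub contributes at most $q-t$ cities, including $w$. If $w$ is not a root, it has no stub and contributes only itself, and $1\le q-t$. In both cases the component has at most
$$mq+q-t=k+q=(1+p)k$$
cities.

The cost bound holds because deleting entries does not lengthen a walk, and $c(\varphi)$ includes the opening cost of every airport outside $A_0$. ∎

*Proof of Theorem 1.* Since $t<q\le k<n$, the lists have at most $n^2$ entries in total, and all steps take polynomial time. By Lemmas 2 and 3, followed by (2) and (1), the output is feasible and costs at most
$$2a(A_0)+L_{\rm s}+\tfrac32L_{\rm b}+\frac{\mathrm{opt}}p\;\le\;2a(A_0)+3\,\mathrm{len}(F)+\frac{\mathrm{opt}}p\;\le\;\Big(3+\frac1p\Big)\mathrm{opt}.$$
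Finally, $\frac43(2+\frac1p)-(3+\frac1p)=\frac13(\frac1p-1)\ge0$. ∎

## References

[1] A. Adamaszek, A. Antoniadis, A. Kumar and T. Mömke. Approximating airports and railways. In *STACS 2018*, LIPIcs 96, 5:1–5:13.

[2] A. Adamaszek, A. Antoniadis and T. Mömke. Airports and railways: Facility location meets network design. In *STACS 2016*.

[3] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[4] F. Carrasco Heine, A. Demleitner and J. Matuschke. Bifactor approximation for location routing with vehicle and facility capacities. arXiv:2108.02480.

[5] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* 10(4):527–542, 1985.

[6] H. Jowhari and S. Nematollahi. Airports and railways: Improved approximations and hardness. arXiv:2612.48859.

[7] R. Ravi and A. Sinha. Approximation algorithms for problems combining facility location and network design. *Operations Research* 54(1):73–81, 2006.

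[8] M. R. Salavatipour and L. Tian. Approximation algorithms for the airport and railway problem. In *SWAT 2024*, LIPIcs 294, 40:1–40:16.

[9] J. Zhao and M. Xiao. A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341.
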